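\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\up}{\overline{\Lambda}}
\newcommand{\lo}{\underline{\Lambda}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{\bf Rank similarity in randomized trials with noncompliance: all testable implications and sharp bounds for any baseline proxy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
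Sawada (2019) identified intention-to-treat effects for takers and nontakers of a treatment, with no exclusion restriction, from a continuous baseline proxy that is rank similar to the control outcome. This study removes the continuity requirement, lets rank similarity fail by a given amount, and derives the sharp identified set for arbitrary proxies, outcomes, and covariates. The key observation is that the control group reveals the joint distribution of the proxy and the control outcome. Rank similarity is therefore refutable from one baseline survey: it is compatible with the data if and only if the trimming bounds and the change-in-changes bounds overlap for every outcome event. The sharp bounds are an infimal convolution of these two bounds, and they can be narrower than their intersection by an arbitrarily large factor. I also give criteria for point identification, the exact first-order cost of a coarse proxy, and a linear program that yields a finite-sample test and confidence set.
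\end{abstract}

\section{Introduction}

In a randomized control trial (RCT), some subjects decline the treatment they are offered. The effect of the offer on those who accept is usually recovered by assuming that it has no effect on those who decline. Sawada (2019) showed that a baseline survey can replace this exclusion restriction. His main result, Theorem 3.2 of that paper, identifies the distribution of the control outcome among takers and nontakers by a change-in-changes (CiC) formula. It requires a continuously distributed baseline proxy. It also requires rank similarity: within each take-up group, the latent ranks of the proxy and of the control outcome have the same distribution. Sawada left open both identification without a continuous proxy and the testing of rank similarity, which he described as having no testable restrictions of its own. The first problem matters in his microcredit application, where he drops the households with zero baseline sales and keeps about half of the original sample.

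I solve both problems with information that the CiC formula leaves unused. The formula takes only the marginal distribution of the outcome from the control group. Randomization also identifies the \emph{joint} distribution of the proxy and the control outcome, and the takers must be a subpopulation of that distribution.

This study makes three contributions. First, I derive the sharp identified set for the principal stratum effects (Frangakis and Rubin, 2002) with no restriction on the distribution of the proxy or the outcome, and with any prescribed departure from rank similarity. Two kinds of bounds were previously available. Trimming bounds use randomization and baseline variables but no rank restriction (Horowitz and Manski, 1995; Cross and Manski, 2002; Zhang and Rubin, 2003; Lee, 2009; Long and Hudgens, 2013; Semenova, 2020). CiC bounds use the rank restriction and marginal distributions. They were developed for difference-in-differences designs by Athey and Imbens (2006) for discrete outcomes, by Ghanem et al.\ (2023) for general outcomes, and by Hounyo (2026) for several baseline periods. In an RCT, neither kind is sharp in general, and neither is their intersection. With a proxy recorded in $K$ brackets, the sharp interval can have length of order $K^{-2}$ while the intersection has length of order $K^{-1}$.

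Second, I find all testable implications of rank similarity in this design, together with the smallest violation that the data allow. These implications can fail even when the proxy is continuous. Existing tests concern other hypotheses. Dong and Shen (2018) and Frandsen and Lefgren (2018) use covariates to test the similarity of unconditional ranks. Ghanem et al.\ (2024) test a CiC model in an experiment, but their model, like that of Huber et al.\ (2022), restricts the treated outcome as well. My restrictions need no covariate, no second baseline period, and no assumption on the treated outcome.

Third, for independent samples without covariates, I construct a test and a confidence set that are valid at every sample size and for every type of proxy and outcome. The test is consistent against every refutable violation. For a finitely supported proxy, the confidence set exceeds the identified set by $O(n^{-1/2})$, uniformly and without regularity conditions.

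The convex analysis behind the main theorem is classical. Couplings dominated by a given measure go back to Kellerer (1961) and Strassen (1965). The overlap criterion and the formula for the bounds are analogues of the intersection theorem of Edmonds (1970) and the weight splitting of Frank (1981); see Lov\'asz (2023) for submodular functions on $\sigma$-algebras. What is new, to my knowledge, is the exact reduction of the rank similarity model to such an intersection, and its consequences for identification and inference.

Section 2 defines the parameters, and Section 3 states the identification results. Section 4 treats inference, Section 5 solves two designs in closed form, Section 6 covers two-sided noncompliance, and Section 7 concludes. Proofs are in the appendix.

\section{Parameters of interest}

Let $T\in\{0,1\}$ be the assignment, $Y(t)$ the potential outcome under assignment $t$, and $D(1)\in\{0,1\}$ the take-up when the treatment is offered. Until Section 6, noncompliance is one-sided:
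\[
 D=TD(1),\qquad Y=TY(1)+(1-T)Y(0).
\]
The baseline survey records a real proxy $Y_b$ and a vector of covariates $W$. The researcher observes $(W,Y_b,T,D,Y)$. I write $\Pr$ and $\EE$ for population probabilities and means, and I assume $\pi\equiv\Pr(D=1|T=1)\in(0,1)$. Outcomes are integrable whenever their means are discussed.

Following Sawada (2019), the intention-to-treat effects for the treated and the nontreated under the assignment are
\[
 \mathrm{ITTTA}=\EE[Y(1)-Y(0)|T=1,D=1],\qquad \mathrm{ITTNA}=\EE[Y(1)-Y(0)|T=1,D=0].
\]
Only the terms in $Y(0)$ are unobserved. I study them through the take-up probability
\[
 g_0(w,x,y)=\Pr(D=1|T=1,W=w,Y_b=x,Y(0)=y).
\]
Let $P$ be the distribution of $(W,Y_b,Y(0))$ given $T=1$. For every $h\in L^1(P)$,
\begin{equation}\label{eq:target}
 \EE[h|T=1,D=1]=\frac{E_P[g_0h]}{\pi},\qquad \EE[h|T=1,D=0]=\frac{E_P[(1-g_0)h]}{1-\pi}.
\end{equation}
Randomization identifies $P$. The identified set for $g_0$ therefore determines the identified sets for both effects, for the counterfactual distributions, and for effects in subgroups defined by the proxy.

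\section{Identification}

\subsection{Identification assumptions}

\begin{assumption}\label{ass:RA}
$(Y_b,Y(0),Y(1),D(1))\indep T\,|\,W$, and $0<\Pr(T=1|W)<1$ almost surely.
\end{assumption}

\begin{remark}\label{rem:joint}
Sawada (2019) states independence separately for the proxy and for each potential outcome. The joint statement is formally stronger, but it holds whenever $T$ is drawn by lottery given $W$. Appendix C shows that the separate statements give exactly the CiC bounds defined below and no testable restriction. The gains over those bounds come from using the randomization in full.
\end{remark}

Let $F_b(\cdot|w)$ and $F_0(\cdot|w)$ be the distribution functions of $Y_b$ and $Y(0)$ given $W=w$. For $j\in\{b,0\}$, let $Q_j(u|w)=\inf\{y:F_j(y|w)\ge u\}$. These distributions may be continuous, discrete, or mixed.

\begin{definition}
A latent rank for $Y_b$ is a variable $U_b$ that is uniform on $(0,1)$ given $(W,T)$ and satisfies $Y_b=Q_b(U_b|W)$ almost surely. A latent rank $U_0$ for $Y(0)$ is defined in the same way.
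\end{definition}

The order of tied units may depend on their take-up. In the next assumption, $\delta\in[0,1]$ is given, and the total variation distance is the largest difference in the probability of an event.

\begin{assumption}\label{ass:RS}
There are latent ranks $U_b$ and $U_0$ such that, given $T=1$ and $D=1$, the distributions of $(W,U_b)$ and $(W,U_0)$ are within total variation distance $\delta$.
\end{assumption}

The case $\delta=0$ is Sawada's rank similarity. Equality among nontakers then follows because both ranks are uniform. The case $\delta=1$ imposes nothing.

I call a distribution of the observed data \emph{balanced} if $Y_b\indep T|W$ and $0<\Pr(T=1|W)<1$ almost surely. The \emph{identified set} for a parameter consists of its values in all populations that satisfy the two assumptions and generate the given data distribution.

\subsection{Identification result}

A balanced data distribution determines three objects. The first is the observed take-up probability
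\[
 p(w,x)=\Pr(D=1|T=1,W=w,Y_b=x).
\]
The second is $P$: draw $W$ from the treatment group, and then draw $(Y_b,Y_0)$ from the distribution of $(Y_b,Y)$ given $W$ in the control group. The third is the distribution $M$ that would prevail if no unit changed rank, namely the distribution of
\[
 (W,\;Q_b(U|W),\;Q_0(U|W)),
\]
where $W$ is drawn from the treatment group and $U$ is an independent uniform variable.

Denote the coordinates by $(W,Y_b,Y_0)$ under both $P$ and $M$, and put $X=(W,Y_b)$ and $Z=(W,Y_0)$. Each of $X$ and $Z$ has the same distribution under $P$ as under $M$, so I write $E$ without a subscript for functions of only one of them. For $R\in\{P,M\}$, define
\[
 \G_R=\{g:0\le g\le1,\ E_R[g|X]=p(X)\},\qquad \Q_M=\{E_M[g|Z]:g\in\G_M\}.
\]
Let $Q^R_{h|X}$ be the conditional quantile function of $h\in L^1(R)$ under $R$. Placing the takers at the top or the bottom of the distribution of $h$, for each value of $X$, gives
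\[
 \up_R(h)=E\left[\int_{1-p(X)}^1Q^R_{h|X}(u|X)\,du\right],\qquad \lo_R(h)=-\up_R(-h).
\]
For the indicator of an event $\{Z\in B\}$, these quantities are
\[
 \up_R(B)=E\min\{p(X),R(Z\in B|X)\},\qquad \lo_R(B)=E\max\{p(X)-R(Z\notin B|X),0\}.
\]
After division by $\pi$, I call $[\lo_P,\up_P]$ the \emph{trimming bounds} and $[\lo_M,\up_M]$ the \emph{CiC bounds}. The former condition on the whole baseline survey. The latter are the counterpart, for this design, of the bounds of Athey and Imbens (2006) and Ghanem et al.\ (2023).

\begin{theorem}\label{thm:main}
Fix a balanced data distribution and $\delta\in[0,1]$.
\begin{enumerate}
\item[(a)] Under Assumptions \ref{ass:RA} and \ref{ass:RS}, the identified set for $g_0$ is
\[
 \G(\delta)=\bigl\{g\in\G_P:\ E\bigl|E_P[g|Z]-q(Z)\bigr|\le2\pi\delta\ \text{ for some }q\in\Q_M\bigr\}.
\]
\item[(b)] This set is nonempty if and only if
\[
 \delta\ \ge\ \delta^*\equiv\frac1\pi\sup_B\bigl\{\lo_M(B)-\up_P(B)\bigr\},
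\]
where $B$ ranges over the Borel sets. In particular, rank similarity is compatible with the data if and only if the trimming bounds and the CiC bounds overlap for every $B$.
\item[(c)] If $\delta\ge\delta^*$ and $h\in L^1(P)$, the identified set for $\EE[h|T=1,D=1]$ is the interval $[-\theta_\delta(-h),\theta_\delta(h)]$, where
\begin{equation}\label{eq:bound}
 \theta_\delta(h)=\inf_f\left\{\frac{\up_P(h-f)+\up_M(f)}{\pi}+\delta\osc(f)\right\}.
\end{equation}
Here $f$ ranges over the bounded measurable functions of $Z$, and $\osc(f)=\sup f-\inf f$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

To read the theorem, take $\delta=0$. The takers form a subpopulation of $P$ with a known baseline distribution. Rank similarity says that some subpopulation of $M$ has the same baseline distribution and the same outcome distribution. Part (a) states that the model requires nothing else. Part (c) splits the outcome into two pieces, bounds one by trimming and the other by CiC, and chooses the best split. For a bounded $h(Z)$, the choices $f=0$ and $f=h$ return the two known bounds. Taking $h=Y_0$ and using \eqref{eq:target} gives the sharp intervals for the ITTTA and the ITTNA.

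When the proxy is continuous, $Z$ is a function of $X$ under $M$, so $\Q_M$ has a single element. This element is Sawada's formula. Part (b) then adds a conclusion to his theorem: the formula is at total variation distance at least $\delta^*$ from the true distribution of $(W,Y(0))$ among takers, and this lower bound is attainable. The number $\delta^*$ is a falsification point in the sense of Masten and Poirier (2021).

The next result gives the condition that replaces continuity for point identification. Put $\tau_{y,w}=F_0(y|w)$. Say that $y$ is \emph{matched} at $w$ if $\tau_{y,w}$ lies in none of the open intervals $(F_b(x-|w),F_b(x|w))$.

\begin{proposition}\label{prop:point}
Let Assumptions \ref{ass:RA} and \ref{ass:RS} hold with $\delta=0$, and fix $y$.
\begin{enumerate}
\item[(a)] For almost every $w$ at which $y$ is matched,
\[
 \Pr(Y(0)\le y,D=1|W=w,T=1)=\int_0^{\tau_{y,w}}p(w,Q_b(u|w))\,du .
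\]
\item[(b)] Suppose that $0<\Pr(D=1|T=1,W,Y_b,U_0)<1$ almost surely. Suppose also that, for almost every $w$, the product of $F_b(\cdot|w)$ and $F_0(\cdot|w)$ is absolutely continuous with respect to $P(\cdot|w)$. Then $\Pr(Y(0)\le y|T=1,D=1)$ is point identified if and only if $y$ is matched at almost every $w$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

With a continuous proxy, every $y$ is matched, and the integral in (a) equals $\Pr(Y_b\le Q_b(\tau_{y,w}|w),D=1|W=w,T=1)$. This is Theorem 3.2 of Sawada (2019). The sufficiency of matched ranks is familiar from the CiC literature. Part (b) shows that, under overlap and full support, matching remains necessary after all the information in the experiment is used.

\subsection{Identification with a continuous outcome}

Suppose that $F_0(\cdot|w)$ is continuous for almost every $w$. Assign to each control unit the proxy value that corresponds to its outcome rank:
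\[
 \tilde X=\bigl(W,\;Q_b(F_0(Y_0|W)|W)\bigr).
\]

\begin{corollary}\label{cor:cont}
For a balanced data distribution with a continuous control outcome,
\begin{equation}\label{eq:twoway}
 \G(0)=\{g:0\le g\le1,\ E_P[g|X]=p(X),\ E_P[g|\tilde X]=p(\tilde X)\}.
\end{equation}
If this set is nonempty, the following hold.
\begin{enumerate}
\item[(a)] With $a$ and $b$ ranging over bounded measurable functions,
\[
 \pi\theta_0(h)=\inf_{a,b}\Bigl\{E\bigl[p(X)\{a(X)+b(X)\}\bigr]+E_P\bigl[\{h-a(X)-b(\tilde X)\}_+\bigr]\Bigr\}.
\]
\item[(b)] Without covariates and with a finitely supported proxy, the ITTTA is point identified if and only if there are $a$ and $b$ such that $a(X)+b(\tilde X)\ne0$ $P$-almost surely and $1\{a(X)+b(\tilde X)>0\}\in\G(0)$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix B.
\end{proof}

For a proxy with $K$ values and no covariates, (a) is a convex program in $2K$ variables. It has the form of Levin's duality for capacity-constrained transport (see Korman et al., 2015). The condition in (b) is the additivity condition of discrete tomography (Fishburn et al., 1991).

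\begin{remark}
Equation \eqref{eq:twoway} yields a simple diagnostic. Let $\sigma^2>0$ be the variance of $p(X)$, and let $\rho$ be the correlation of $p(X)$ and $p(\tilde X)$ under $P$. Any $g\in\G(0)$ has variance at most $\pi(1-\pi)$ and covariance $2\sigma^2$ with $p(X)+p(\tilde X)$. By the Cauchy--Schwarz inequality, rank similarity requires
\[
 \frac{\sigma^2}{\pi(1-\pi)}\le\frac{1+\rho}{2}.
\]
The left side is the $R^2$ of take-up on the baseline survey.
\end{remark}

I next measure what is lost when a continuous proxy is recorded only in $K$ equally likely brackets. Consider a population without covariates in which $(U_b,U_0,Y(1),D(1))\indep T$ and rank similarity holds. Let $r(u)$ be the common take-up probability at rank $u$. In the rest of this subsection, $E$ refers to the distribution of $(U_b,U_0)$, and
\[
 \mathcal H=\{g(U_b,U_0):0\le g\le1,\ E[g|U_b]=r(U_b),\ E[g|U_0]=r(U_0)\}.
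\]

\begin{theorem}\label{thm:coarse}
Suppose that $(U_b,U_0)$ has a density and that $Q_0$ has a continuous positive derivative on $[0,1]$. For the proxy $Y_b=\lceil KU_b\rceil$ and $\delta=0$, let $\ell_K$ and $\ell_K^M$ be the lengths of the sharp interval and the CiC interval for the ITTTA. As $K\to\infty$,
\[
 \pi K\ell_K\to\max_{g\in\mathcal H}E[Q_0'(U_0)\,g(1-g)],\qquad
 \pi K\ell_K^M\to E[Q_0'(U_0)\,r(U_0)\{1-r(U_0)\}].
\]
The first limit is strictly smaller than the second unless $r(U_b)=r(U_0)$ almost surely, in which case they are equal.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The CiC length reflects the variance of take-up given one rank. The sharp length reflects the largest feasible variance given both ranks. If the density is positive, $r(U_b)=r(U_0)$ almost surely only when $r$ is constant. The improvement is then of first order whenever take-up depends on the rank.

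\section{Estimation}

This section takes $\delta=0$ and omits covariates. Finitely many covariate cells can be treated one at a time with a Bonferroni correction. Put
\[
 G(x)=\Pr(Y_b\le x,D=1|T=1),\qquad H_g(y)=E_P[g1\{Y_0\le y\}],\qquad \N=\{H_g:g\in\G(0)\}.
\]
The counterfactual distribution function of the takers is $H_{g_0}(y)/H_{g_0}(\infty)$, so I construct a confidence set for $H_{g_0}$. Theorem \ref{thm:main}(b) involves all Borel sets. Once $g$ is kept as an unknown, half-lines suffice. Let $k_{xy}=1\{Y_b\le x\}-1\{Y_0\le y\}$.

\begin{lemma}\label{lem:half}
A function $0\le g\le1$ belongs to $\G(0)$ if and only if, for all $x,y\in[-\infty,\infty]$,
\[
 E_P[g1\{Y_b\le x\}]=G(x)\qquad\text{and}\qquad |E_P[(2g-1)k_{xy}]|\le|E_P[k_{xy}]|.
\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Take independent random samples of sizes $n_0$ and $n_1$ from the control and treatment groups. Let $\hat E$ denote the average over the control sample, and let $\hat G$ be the sample analogue of $G$. For $\alpha\in(0,1)$, set $\epsilon_t=\sqrt{\log(10/\alpha)/(2n_t)}$. Give each control unit a weight $g_i\in[0,1]$. Let $\hat\G$ be the set of weight vectors such that, for all $x$ and $y$,
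\begin{equation}\label{eq:LP}
 |\hat E[g1\{Y_b\le x\}]-\hat G(x)|\le\epsilon_0+\epsilon_1,\qquad
 |\hat E[(2g-1)k_{xy}]|\le|\hat E[k_{xy}]|+4\epsilon_0 .
\end{equation}
Only finitely many of these constraints are distinct, so $\hat\G$ is a polytope. I reject rank similarity when it is empty. With $\hat H_g(y)=\hat E[g1\{Y_0\le y\}]$, define the confidence set and its excess over the identified set by
\[
 \hat\N=\{H:\|H-\hat H_g\|_\infty\le\epsilon_0\text{ for some }g\in\hat\G\},\qquad
 d_n=\sup_{H\in\hat\N}\ \inf_{H'\in\N}\|H-H'\|_\infty ,
\]
where $d_n=0$ if $\hat\N$ is empty. The upper and lower envelopes of $\hat\N$ are computed by linear programming.

\begin{theorem}\label{thm:inf}
Fix a balanced data distribution.
\begin{enumerate}
\item[(a)] For all $n_0$, $n_1$, and $H\in\N$, $\Pr(H\in\hat\N)\ge1-\alpha$. In particular, the test has level $\alpha$.
\item[(b)] Let $n_0,n_1\to\infty$. If $\delta^*>0$, then almost surely the test eventually rejects. If $\delta^*=0$, then $d_n\to0$ almost surely.
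\item[(c)] If $\delta^*=0$ and the proxy takes $K$ values, then $\EE[d_n]\le C_K(\epsilon_0+\epsilon_1)$, where $C_K$ depends only on $K$. If $\delta^*=0$ and the proxy is continuous, the same bound holds with an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Part (c) requires no density and no interior feasible point. It also allows $F_0$ and $F_b$ to take common values. In difference-in-differences designs, Hounyo (2026) shows that such ties can rule out uniformly consistent estimation of the bounds. The designs differ because an RCT identifies the pooled distribution $F_0$.

\section{Applications}

I apply the results to two designs that can be solved exactly. Neither has covariates, $Y(0)$ is uniform on $(0,1)$, and the target is $\EE[Y(0)|T=1,D=1]$.

\subsection{Take-up concentrated above the baseline median}

Let $Y_b\in\{0,1\}$ be a fair coin that is independent of $Y(0)$. Let $p(0)=0$ and $p(1)=2\pi$, with $\pi\le1/2$. The trimming bounds are $[\pi,1-\pi]$, and the CiC bounds are $[(1+\pi)/2,\,1-\pi/2]$.

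By \eqref{eq:twoway}, the takers are an arbitrary subpopulation of mass $\pi$ within $\{Y_b=1,Y_0>1/2\}$, a cell of mass $1/4$. The sharp set under rank similarity is therefore
\[
 [\tfrac12+\pi,\ 1-\pi]\quad\text{if }\pi\le\tfrac14,\qquad\qquad\emptyset\quad\text{if }\pi>\tfrac14 .
\]
At $\pi=1/4$, a binary proxy point identifies the target as $3/4$, whereas the two known bounds intersect in $[5/8,3/4]$. For $1/4<\pi\le1/3$, the two known bounds on the mean still overlap, although the model is refuted.

The refutation does not depend on discreteness. Let $Y_b$ instead be uniform and independent of $Y(0)$, with $p(x)=2\pi1\{x>1/2\}$ and $\pi>1/4$. If $B\cap(1/2,1)$ has Lebesgue measure $b$, then $\lo_M(B)=2\pi b$ and $\up_P(B)\ge b/2$, with equality for $B=(1/2,1)$. Hence $\delta^*=1-1/(4\pi)>0$. Independence is not essential either. The same event refutes rank similarity whenever $P(Y_b>1/2,Y_0>1/2)<\pi$.

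\subsection{A proxy recorded in brackets}

Let $U_b$ and $U_0$ be independent, $Y(0)=U_0$, $Y_b=\lceil KU_b\rceil$, and $D(1)=1\{U_b+U_0>1\}$. Ghanem et al.\ (2024) consider a response rule of this form. Rank similarity holds with $r(u)=u$ and $\pi=1/2$.

Put $S=Y_b+\lceil KY_0\rceil-K-1$. By \eqref{eq:twoway}, $E_P[(g_0-g)S]=0$ for every $g\in\G(0)$. The integrand is nonnegative, because $g_0=1$ where $S>0$ and $g_0=0$ where $S<0$. Thus $g$ is free only in the $K$ cells with $S=0$, and it must average $1/2$ in each. In one such cell, the takers have mass $1/(2K^2)$ and their mean ranges over an interval of length $1/(2K)$. Summing over cells and dividing by $\pi$ gives $\ell_K$. The same calculation under $M$, with $p_j=(j-1/2)/K$, gives $\ell_K^M$:
\[
 \ell_K=\frac1{2K^2},\qquad \ell_K^M=\frac2{K^2}\sum_{j=1}^Kp_j(1-p_j)=\frac1{3K}+\frac1{6K^3}.
\]
The CiC interval is centered at $2/3-1/(6K^2)$. The trimming interval is $[1/3-1/(12K^2),\,2/3+1/(12K^2)]$, and it contains the lower half of the CiC interval. Their intersection is thus at least $K/3$ times as long as the sharp interval. With deciles, the lengths are $0.335$ for trimming, $0.0335$ for CiC, $0.01925$ for the intersection, and $0.005$ for the sharp interval.

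\section{Two-sided noncompliance}

Now let control units take the treatment too, so that $D=TD(1)+(1-T)D(0)$. Include $D(0)$ in Assumption \ref{ass:RA}, and assume $D(1)\ge D(0)$. Theorem 6.2 of Sawada (2019) defines ranks within the subpopulation $\{D(0)=0\}$ and assumes that they are similar among the never-takers, $\{D(1)=0\}$. It identifies the ITTNA when the proxy is continuous. I impose Assumption \ref{ass:RS} on these ranks, conditioning on $T=1$ and $D=0$.

Let $e_t(X)=\Pr(D=0|X,T=t)$. Monotonicity requires $e_1\le e_0$. Define $P'$ as follows. Draw $W$ from the treatment group, reweighted by $\Pr(D=0|W,T=0)$. Then draw $(Y_b,Y_0)$ from the distribution of $(Y_b,Y)$ given $W$, $T=0$, and $D=0$. Let $M'$ be the rank-preserving distribution with the same distributions of $X$ and $Z$. Put $p'=e_1/e_0$ and $\pi'=E_{P'}[p']$.

\begin{corollary}\label{cor:two}
Fix a balanced data distribution with $e_1\le e_0$ and $0<\pi'<1$. Under the assumptions of this section, Theorem \ref{thm:main} holds with $(P',M',p',\pi')$ in place of $(P,M,p,\pi)$. The targets are $\Pr(D(1)=0|T=1,D(0)=0,W,Y_b,Y(0))$ in part (a) and $\EE[h|T=1,D=0]$ in part (c).
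\end{corollary}
\begin{proof}
See Appendix B.
\end{proof}

This gives the sharp interval for the ITTNA. The sharp interval for the ITTTA follows, because $\pi\,\mathrm{ITTTA}+(1-\pi)\,\mathrm{ITTNA}=\EE[Y(1)-Y(0)|T=1]$ is point identified.

\section{Conclusions}

This study determined what an RCT with a baseline survey reveals under rank similarity. The joint distribution in the control group makes the assumption refutable, measures the smallest violation, and narrows the bounds when the proxy has ties. Researchers can therefore use bracketed or censored baseline variables without discarding observations.

Some limitations remain. Compatibility with the data does not establish rank similarity. The identification results allow any covariates and any $\delta$, but the inference results cover only independent observations, finitely many covariate cells, and $\delta=0$. The critical values are also conservative. Less conservative procedures for clustered samples and continuous covariates are a natural next step.

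\appendix
\bigskip
\begin{center}\Large\bf Supplementary Appendix\end{center}

\section{Coverage and asymptotics for the confidence set}

This appendix uses Lemmas \ref{lem:half} and \ref{lem:scale}, which are proved in Appendix B, and two published results.
\begin{itemize}
\item The DKW inequality (Massart, 1990): the empirical distribution function of $n$ independent draws satisfies $\Pr(\|\hat F-F\|_\infty>t)\le2e^{-2nt^2}$. It applies to functions such as $\hat G$ by placing the excluded units at $+\infty$. By integration, the mean error for a sample of size $n_t$ is at most $2\epsilon_t$.
\item The bound of Hoffman (1952): for every matrix $A$ there is $C_A$ such that, whenever $Av\le b$ has a solution, every $\bar v$ is within $\ell_1$ distance $C_A\|(A\bar v-b)_+\|_\infty$ of a solution.
\end{itemize}
Let $\mathcal L$ be the set of nondecreasing $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. I also use the following fact. If $\mu$ is a measure on $\mathbb R$ with mass at most one and distribution function $F$, then
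\begin{equation}\label{eq:lip}
 \text{the distribution functions of the measures }\gamma\le\mu\text{ are exactly }\{\Gamma\circ F:\Gamma\in\mathcal L\}.
\end{equation}
Indeed, $\gamma\le\mu$ defines a nondecreasing $1$-Lipschitz $\Gamma$ on the range of $F$. It extends by continuity, by linear interpolation across gaps, and as a constant beyond $F(\infty)$. Conversely, both $\Gamma\circ F$ and $F-\Gamma\circ F$ are nondecreasing and right-continuous.

\begin{proof}[Proof of Theorem \ref{thm:inf}]
\emph{Part (a).} Fix $g\in\G(0)$. Independently across control units, draw a label $g_i^*\in\{0,1\}$ with conditional mean $g(Y_{b,i},Y_i)$. Consider the five functions
\[
 \hat G(x),\qquad \hat E[1\{Y_b\le x,g^*=d\}],\qquad \hat E[1\{Y_0\le y,g^*=d\}],\qquad d=0,1 .
\]
By the DKW inequality and a union bound, with probability at least $1-\alpha$ the first is uniformly within $\epsilon_1$ of its mean and the others are uniformly within $\epsilon_0$ of theirs. On this event, $g^*$ satisfies the first constraint in \eqref{eq:LP}, and $\|\hat H_{g^*}-H_g\|_\infty\le\epsilon_0$.

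For the second constraint, put $\hat a=\hat E[g^*k_{xy}]$ and $\hat b=\hat E[(1-g^*)k_{xy}]$. They are within $2\epsilon_0$ of their means $a$ and $b$. Lemma \ref{lem:half} gives $|a-b|\le|a+b|$, that is, $ab\ge0$. If $\hat a\hat b\ge0$, then $|\hat a-\hat b|\le|\hat a+\hat b|$. Otherwise one of $\hat a,\hat b$ has crossed zero from its mean, and
\[
 |\hat a-\hat b|-|\hat a+\hat b|=2\min\{|\hat a|,|\hat b|\}\le4\epsilon_0 .
\]
Hence $g^*\in\hat\G$ and $H_g\in\hat\N$.

\emph{Part (b).} Almost surely, the empirical distribution $\hat P$ of the control sample converges weakly to $P$, and $\hat F_b$, $\hat F_0$, and $\hat G$ converge uniformly. Work on this event. Take any $\hat g\in\hat\G$ along a subsequence of sample sizes. Both claims follow if, along a further subsequence, $\hat H_{\hat g}\to H_g$ uniformly for some $g\in\G(0)$. Recall that $\G(0)$ is empty when $\delta^*>0$.

The weighted empirical measures $\gamma_n$ with weights $\hat g_i/n_0$ satisfy $\gamma_n\le\hat P$, so they are tight. A subsequence converges weakly to some $\gamma\le P$. Write $g=d\gamma/dP$. By \eqref{eq:lip}, $\hat H_{\hat g}=\Gamma_n\circ\hat F_0$ with $\Gamma_n\in\mathcal L$. By the Arzel\`a--Ascoli theorem, a further subsequence converges uniformly to some $\Gamma\circ F_0$. This limit is right-continuous and agrees with $H_g$ at the continuity points of $H_g$, so it equals $H_g$. The same argument applies to the marginal of $Y_b$. Letting the sample sizes grow in \eqref{eq:LP} gives the conditions of Lemma \ref{lem:half}. Thus $g\in\G(0)$.

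\emph{Part (c), finite proxy.} Label the proxy values $1,\dots,K$. Let $J_j(y)=P(Y_b=j,Y_0\le y)$, with sample analogue $\hat J_j$, and put
\[
 \eta=\sum_{j}\|\hat J_j-J_j\|_\infty+\|\hat G-G\|_\infty+\epsilon_0+\epsilon_1 .
\]
Since $\EE[\eta]\le(2K+1)(\epsilon_0+\epsilon_1)$, it suffices to bound $d_n$ by $\eta$ times a constant that depends only on $K$.

Take $\hat g\in\hat\G$. By \eqref{eq:lip}, $\hat E[\hat g1\{Y_b=j,Y_0\le y\}]=\Gamma_j(\hat J_j(y))$ for some $\Gamma_j\in\mathcal L$. By \eqref{eq:lip} again, there is $0\le\bar g\le1$ with $E_P[\bar g1\{Y_b=j,Y_0\le y\}]=\Gamma_j(J_j(y))$ for all $j$ and $y$. Then $\|H_{\bar g}-\hat H_{\hat g}\|_\infty\le\eta$. Moreover, by \eqref{eq:LP}, $\bar g$ violates each condition of Lemma \ref{lem:half} by at most an absolute constant times $\eta$.

For $j<K$, let $y_j=Q_0(F_b(j))$, so that $F_0(y)\ge F_b(j)$ exactly when $y\ge y_j$. Given the $K$ equalities of Lemma \ref{lem:half}, its inequalities are equivalent to
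\begin{align*}
 0&\le H_g(y_j)-G(j)\le F_0(y_j)-F_b(j),\\
 0&\le G(j)-H_g(y_j-)\le F_b(j)-F_0(y_j-),\qquad j<K .
\end{align*}
These are the cases $y=y_j$ and $y\uparrow y_j$. The other cases follow because the increments of $H_g$ lie between zero and those of $F_0$.

The points $y_j$ and the open intervals that they delimit partition $\mathbb R$ into at most $2K-1$ sets $C$. Put $v_{jC}=E_P[g1\{Y_b=j,Y_0\in C\}]$. The equalities, the displayed inequalities, and the bounds $0\le v_{jC}\le P(Y_b=j,Y_0\in C)$ form a system $Av\le b$ that characterizes $\G(0)$. The matrix $A$ has entries in $\{0,\pm1\}$ and dimensions bounded in terms of $K$, so only finitely many matrices occur. The system is solvable because $\delta^*=0$.

Let $\bar v$ be the vector for $\bar g$. Hoffman's bound gives a solution $v$ with $\|v-\bar v\|_1\le C_K'\eta$. Apply Lemma \ref{lem:scale} to the partition into the sets $\{j\}\times C$. It yields $g\in\G(0)$ with $E_P|g-\bar g|=\|v-\bar v\|_1$. Therefore $d_n\le\epsilon_0+\eta+C_K'\eta$.

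\emph{Part (c), continuous proxy.} Given $y$, choose $x\in[-\infty,\infty]$ with $F_b(x)=F_0(y)$. By Lemma \ref{lem:half}, every $H\in\N$ has $H(y)=G(x)$. For $\hat g\in\hat\G$, \eqref{eq:LP} gives $|\hat E[\hat gk_{xy}]|\le|\hat E[k_{xy}]|+2\epsilon_0$. Hence
\[
 |\hat H_{\hat g}(y)-H(y)|\le\|\hat F_b-F_b\|_\infty+\|\hat F_0-F_0\|_\infty+\|\hat G-G\|_\infty+3\epsilon_0+\epsilon_1 .
\]
Add $\epsilon_0$ and take expectations.
\end{proof}

\section{Proofs for the statements in the main text}

I use the minimax theorem of Fan (1953) in the following form. Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal F$ be convex. If a real function $L(k,f)$ is affine and continuous in $k$ and convex in $f$, then $\max_k\inf_fL=\inf_f\max_kL$.

Each $\G_R$ is convex and contains $p(X)$. It is weak$^*$ closed and bounded in $L^\infty(R)$, and hence weak$^*$ compact.

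\begin{lemma}\label{lem:trim}
For $h\in L^1(R)$, the maximum and minimum of $E_R[gh]$ over $\G_R$ are $\up_R(h)$ and $\lo_R(h)$. If $0\le f(Z)\le1$, then
\[
 \up_R(f)=\int_0^1\up_R(\{f>t\})\,dt,\qquad \lo_R(f)=\int_0^1\lo_R(\{f>t\})\,dt .
\]
\end{lemma}
\begin{proof}
This is the usual trimming argument. On an extended space, take $V$ uniform given $X$ with $h=Q^R_{h|X}(V|X)$ (R\"uschendorf, 2009, Proposition 2.1). Let $g^+$ be the probability of $\{V>1-p(X)\}$ given $(X,Z)$. Then $g^+\in\G_R$ and $E_R[g^+h]=\up_R(h)$. Almost surely, $h>t$ if and only if $V>R(h\le t|X)$. For every $t$ and every $g\in\G_R$, it follows that
\[
 E_R[g^+1\{h>t\}|X]=\min\{p(X),R(h>t|X)\}\ge E_R[g1\{h>t\}|X].
\]
Integrate over $t$, using $h=\int(1\{h>t\}-1\{t<0\})\,dt$ and $E_R[g]=\pi$. This proves both statements about $\up_R$. Using $\{V\le p(X)\}$ proves those about $\lo_R$.
\end{proof}

\begin{lemma}\label{lem:scale}
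Let $r$ be a random variable in $[0,1]$, let $\mathcal A$ be a $\sigma$-field, and put $q=E[r|\mathcal A]$. For every $\mathcal A$-measurable $q'$ in $[0,1]$, there is $r'$ in $[0,1]$, a function of $(r,q,q')$, with $E[r'|\mathcal A]=q'$ and $E|r'-r|=E|q'-q|$.
\end{lemma}
\begin{proof}
Set $r'=rq'/q$ where $q'<q$, set $r'=1-(1-r)(1-q')/(1-q)$ where $q'>q$, and set $r'=r$ elsewhere. Then $E[r'|\mathcal A]=q'$, and $r'-r$ does not change sign on any of these three $\mathcal A$-measurable sets.
\end{proof}

Let $(W,U)$ be as in the definition of $M$, and let $E$ also denote expectation over this pair. Put $X^*=(W,Q_b(U|W))$ and $Z^*=(W,Q_0(U|W))$. Then $q\in\Q_M$ if and only if there is a function $0\le r(W,U)\le1$ with
\begin{equation}\label{eq:r}
 E[r|X^*]=p(X^*),\qquad E[r|Z^*]=q(Z^*).
\end{equation}
To see this, take $r=g(X^*,Z^*)$ in one direction and $g=E[r|X^*,Z^*]$ in the other. For $g\in\G_P$, write $q_g=E_P[g|Z]$.

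\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: Every admissible population has $g_0\in\G(\delta)$.}
By Assumption \ref{ass:RA}, the distribution of $(W,Y_b,Y(0))$ given $T=1$ is the $P$ computed from the data. Iterated expectations give $g_0\in\G_P$. For $j\in\{b,0\}$, let
\[
 r_j(w,u)=\Pr(D=1|T=1,W=w,U_j=u).
\]
Given $T=1$, the pair $(W,U_j)$ is distributed as $(W,U)$. Among takers, it has density $r_j/\pi$ with respect to that distribution. Assumption \ref{ass:RS} therefore reads $E|r_0-r_b|\le2\pi\delta$.

By iterated expectations, $E[r_b|X^*]=p(X^*)$ and $E[r_0|Z^*]=q_{g_0}(Z^*)$. By \eqref{eq:r}, $q=E[r_b|Z^*]$ belongs to $\Q_M$. Jensen's inequality gives $E|q_{g_0}-q|\le2\pi\delta$.

\emph{Step 2: Every $g\in\G(\delta)$ arises from an admissible population.}
Take $q\in\Q_M$ with $E|q_g-q|\le2\pi\delta$, and take $r_b$ satisfying \eqref{eq:r}. Lemma \ref{lem:scale} gives $r_0(W,U)$ with $E[r_0|Z^*]=q_g(Z^*)$ and $E|r_0-r_b|\le2\pi\delta$. On an auxiliary space, let $D_j^*$ be binary with mean $r_j(W,U)$ given $(W,U)$. Build a population in the following order.
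\begin{enumerate}
\item Draw $(W,T)$ from the data distribution.
\item Draw $(Y_b,Y(0))$ from $P(\cdot|W)$, and then a binary $D(1)$ with mean $g(W,Y_b,Y(0))$.
\item Draw $U_b$ from the conditional distribution of $U$ given $(X^*,D_b^*)$, evaluated at $(W,Y_b,D(1))$.
\item Draw $U_0$ from the conditional distribution of $U$ given $(Z^*,D_0^*)$, evaluated at $(W,Y(0),D(1))$.
\item Draw $Y(1)$ from the observed distribution of $Y$ given $(W,Y_b,D)$ and $T=1$, evaluated at $(W,Y_b,D(1))$.
\end{enumerate}
No draw after the first depends on $T$, so Assumption \ref{ass:RA} holds. By balance, the two groups have the same null sets of $W$ and the same distribution of $Y_b$ given $W$. The second draw reproduces the control group. Since $E_P[g|X]=p(X)$, the second and fifth draws reproduce the treatment group.

Given $(W,T)$, the pair $(Y_b,D(1))$ is distributed as $(Q_b(U|W),D_b^*)$ given $W$, because both have take-up probability $p$. By the third draw, $(U_b,Y_b,D(1))$ is then distributed as $(U,Q_b(U|W),D_b^*)$. Thus $U_b$ is a latent rank with take-up probability $r_b$. The same argument, with $q_g$ in place of $p$, shows that $U_0$ is a latent rank with take-up probability $r_0$. Hence Assumption \ref{ass:RS} holds and $g_0=g$. This proves (a).

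\emph{Step 3: The smallest violation.}
Let $\mathcal K=\G_P\times\G_M$. For $(g,g')\in\mathcal K$, put $\Delta=E_M[g'|Z]-q_g$. Since $E[\Delta]=0$,
\begin{equation}\label{eq:tv}
 \tfrac12E|\Delta|=\max_{0\le f\le1}E[f\Delta],\qquad\text{where}\quad E[f\Delta]=E_M[g'f]-E_P[gf].
\end{equation}
The minimax theorem and Lemma \ref{lem:trim} give
\[
 \min_{\mathcal K}\tfrac12E|\Delta|=\sup_{0\le f\le1}\{\lo_M(f)-\up_P(f)\}
 =\sup_{0\le f\le1}\int_0^1\bigl[\lo_M(\{f>t\})-\up_P(\{f>t\})\bigr]dt .
\]
The integrand is at most $\pi\delta^*$, and indicator functions approach this value. The minimum therefore equals $\pi\delta^*$. It is attained, so $\G(\delta)$ is nonempty exactly when $\delta\ge\delta^*$.

Finally, $\lo_P(B)-\up_M(B)=\lo_M(B^c)-\up_P(B^c)$. Hence $\delta^*=0$ if and only if the two intervals overlap for every $B$. This proves (b).

\emph{Step 4: The bounds.}
For $(g,g')\in\mathcal K$ and bounded $f(Z)$, let
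\[
 L=E_P[g(h-f)]+E_M[g'f]+\pi\delta\osc(f)=E_P[gh]+E[f\Delta]+\pi\delta\osc(f).
\]
This function is affine and weak$^*$ continuous in $(g,g')$ and convex in $f$. By \eqref{eq:tv}, $E[f\Delta]\ge-\osc(f)E|\Delta|/2$. If $E|\Delta|\le2\pi\delta$, it follows that $\inf_fL=E_P[gh]$. Otherwise, $f=s1\{\Delta<0\}$ with $s\to\infty$ gives $\inf_fL=-\infty$. Thus $\max_{\mathcal K}\inf_fL$ is the maximum of $E_P[gh]$ over $\G(\delta)$, and it is attained.

By Lemma \ref{lem:trim}, $\inf_f\max_{\mathcal K}L=\pi\theta_\delta(h)$. The minimax theorem equates the two values. Replacing $h$ by $-h$ gives the lower endpoint. All intermediate values are attained because $\G(\delta)$ is convex.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:point}]
Let $r=r_b=r_0$ be as in Step 1 above, and write $\tau=\tau_{y,w}$. Recall that $Q_0(u|w)\le y$ if and only if $u\le\tau$.

\emph{Part (a).} The left side equals $\int_0^\tau r(w,u)\,du$. The claim is immediate if $\tau\in\{0,1\}$. Otherwise put $x=Q_b(\tau|w)$. Matching means that $\tau$ equals $F_b(x-|w)$ or $F_b(x|w)$. The event $\{U\le\tau\}$ then coincides almost surely with $\{Q_b(U|w)<x\}$ or $\{Q_b(U|w)\le x\}$. We may therefore replace $r$ by $E[r|X^*]=p(X^*)$.

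\emph{Part (b).} Sufficiency follows from (a). Suppose that the set $A$ of values $w$ at which $y$ is not matched has positive probability. For $w\in A$, let $x_w=Q_b(\tau|w)$ and $I_w=(F_b(x_w-|w),F_b(x_w|w))$. This open interval contains $\tau$. The first hypothesis implies $0<g_0<1$ and $0<r<1$ almost surely. Define
\[
 k=r(1-r)1\{W\in A,\ U\in I_W\},\qquad s(Z^*)=E[k|Z^*].
\]
For almost every $w\in A$, both $\int_0^\tau k\,du$ and $\int_\tau^1k\,du$ are positive. Hence the events $\{s(Z)>0,Y_0\le y\}$ and $\{s(Z)>0,Y_0>y\}$ have positive probability given $W=w$. Put
\[
 k_-=g_0(1-g_0)s(Z)1\{Y_0\le y\},\qquad k_+=g_0(1-g_0)s(Z)1\{Y_0>y\},\qquad m_\pm=E_P[k_\pm|X].
\]
Given $W=w$, the event $\{m_-(X)=0\}\cap\{s(Z)>0,Y_0\le y\}$ is a $P$-null rectangle. By the second hypothesis, it is also null under the product distribution. Thus $m_->0$ almost surely on $\{W\in A\}$, and likewise $m_+>0$.

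Let $\xi=k_-m_+-k_+m_-$. Then $E_P[\xi|X]=0$ and $|\xi|\le g_0(1-g_0)s(Z)$, so $g_0+\xi\in\G_P$. The function $\phi=E_P[\xi|Z]$ satisfies $|\phi|\le s$ and $E[\phi|W]=0$. With the convention $0/0=0$, put
\[
 r'=r+k\,\phi(Z^*)/s(Z^*).
\]
Then $0\le r'\le1$ and $E[r'|Z^*]=q_{g_0}+\phi$. The difference $r'-r$ has mean zero given $W$. It vanishes unless $W\in A$ and $U\in I_W$, where $Q_b(U|W)=x_W$. Hence $E[r'|X^*]=p(X^*)$.

By \eqref{eq:r}, $g_0+\xi\in\G(0)$. Since $E_P[\xi1\{Y_0\le y\}]=E[m_-m_+]>0$, the parameter is not point identified.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cont}]
By continuity, $F_0(Q_0(U|W)|W)=U$. Under $M$, therefore, $X=\tilde X$ is a function of $Z$. It follows that $\Q_M=\{0\le q\le1:E[q|\tilde X]=p(\tilde X)\}$, which gives \eqref{eq:twoway}. It also follows that $\tilde X$ and $X$ have the same distribution.

For (a), apply the minimax theorem on $\{0\le g\le1\}$ to
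\[
 E_P[g\{h-a(X)-b(\tilde X)\}]+E[p(X)\{a(X)+b(X)\}].
\]
The infimum over $(a,b)$ is $E_P[gh]$ on $\G(0)$ and $-\infty$ elsewhere. The maximum over $g$ is the expression in the statement.

For (b), suppose first that $g^*=1\{a(X)+b(\tilde X)>0\}$ is as stated. Every $g\in\G(0)$ satisfies $E_P[(g^*-g)\{a(X)+b(\tilde X)\}]=0$. The integrand is nonnegative and the second factor is nonzero, so $g=g^*$.

Conversely, suppose that the ITTTA is point identified. Consider the cells $\{X=j,\tilde X=k\}$ with probability $P_{jk}>0$. Membership in $\G(0)$ depends only on the averages $t_{jk}$ of $g$ over these cells. If a feasible array had $0<t_{jk}<1$, placing the takers at the top and at the bottom of that cell would give different means, since $Y_0$ has no atoms. Every feasible array thus has entries in $\{0,1\}$, and by convexity there is only one, say $t$.

Put $\sigma_{jk}=2t_{jk}-1$. Let $v_{jk}$ be the vector that stacks the $j$th and $k$th unit vectors. If a convex combination $\sum z_{jk}\sigma_{jk}v_{jk}$ were zero, then $t_{jk}-\varepsilon\sigma_{jk}z_{jk}/P_{jk}$ would be a second feasible array for small $\varepsilon>0$. The origin can therefore be strictly separated from the convex hull of the vectors $\sigma_{jk}v_{jk}$. This gives $(a,b)$ with $\sigma_{jk}\{a(j)+b(k)\}>0$ in every cell.
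\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coarse}]
Let $c$ be the density of $(U_b,U_0)$. Let $I_k=((k-1)/K,k/K]$, with midpoint $m_k$. Put $C_{jk}=I_j\times I_k$ and $P_{jk}=\int_{C_{jk}}c$. By \eqref{eq:twoway}, a function $0\le g(Y_b,U_0)\le1$ belongs to $\G(0)$ exactly when its array of conditional means on the cells belongs to
\[
 \mathcal T_K=\Bigl\{t\in[0,1]^{K\times K}:\ \sum_kt_{jk}P_{jk}=\sum_kt_{kj}P_{kj}=\int_{I_j}r\ \text{ for all }j\Bigr\}.
\]

\emph{Step 1: Reduction to the cell means.}
For $v\in I_k$, put $s(v)=K(v-m_k)\in[-1/2,1/2]$. By the uniform continuity of $Q_0'$, uniformly over $g\in\G(0)$,
\[
 E[gQ_0(U_0)]=\sum_kQ_0(m_k)\int_{I_k}r+\frac1K\sum_{j,k}Q_0'(m_k)\int_{C_{jk}}g\,s\,c+o(1/K).
\]
The first sum does not depend on $g$. Given $t$, the function $g$ can be chosen separately in each cell. The largest value of $\pm\int_{C_{jk}}gsc$ is
\[
 \min_{|\lambda|\le1/2}\Bigl\{\lambda t_{jk}P_{jk}+\int_{C_{jk}}(\pm s-\lambda)_+\,c\Bigr\}.
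\]
Indeed, $\pm gs\le\lambda g+(\pm s-\lambda)_+$, with equality for $g=1\{\pm s>\lambda\}$, and $\lambda$ can be chosen to give this indicator the mean $t_{jk}$.

Let $c_K$ equal the Lebesgue average of $c$ on each cell. With $c_K$ in place of $c$, the minimum equals $P_{jk}t_{jk}(1-t_{jk})/2$. The replacement changes the minimum by at most $\int_{C_{jk}}|c-c_K|$. These errors sum to $\|c-c_K\|_1$, which tends to zero by approximation of $c$ with continuous functions. Adding the upper and lower deviations gives
\[
 \pi K\ell_K=V_K+o(1),\qquad V_K=\max_{t\in\mathcal T_K}\sum_{j,k}Q_0'(m_k)P_{jk}t_{jk}(1-t_{jk}).
\]
Under $M$, only the diagonal cells have mass, and $s$ is exactly uniform in each. The mean of $g$ in the $k$th cell is $p_k=K\int_{I_k}r$. Hence
\[
 \pi K\ell_K^M=\frac1K\sum_kQ_0'(m_k)p_k(1-p_k)+o(1).
\]
The step function with values $p_k$ converges to $r$ in $L^1$, which proves the second limit.

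\emph{Step 2: The limit of $V_K$.}
Put $\Phi(g)=E[Q_0'(U_0)g(1-g)]$. This functional is concave and continuous on $L^2(c)$, and hence weakly upper semicontinuous. The set $\mathcal H$ is weakly compact and contains the true take-up probability given both ranks. The maximum $V$ of $\Phi$ over $\mathcal H$ is therefore attained.

The cell means of a maximizer belong to $\mathcal T_K$. Jensen's inequality and the uniform continuity of $Q_0'$ give $V_K\ge V-o(1)$.

Conversely, view a maximizer $t^K$ for $V_K$ as a step function, so that $V_K=\Phi(t^K)+o(1)$. Any subsequence has a further subsequence that converges weakly to some $0\le g\le1$. For a continuous $\psi$ on $[0,1]$, the definition of $\mathcal T_K$ implies that $E[t^K\psi(U_b)]$ and $E[t^K\psi(U_0)]$ both converge to $\int\psi r$. Hence $g\in\mathcal H$, and upper semicontinuity gives $\limsup V_K\le V$.

\emph{Step 3: Comparison of the limits.}
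For $g\in\mathcal H$, the identity $E[g|U_0]=r(U_0)$ gives
\[
 \Phi(r(U_0))-\Phi(g)=E[Q_0'(U_0)\{g-r(U_0)\}^2].
\]
The first limit is thus at most the second, with equality if and only if $r(U_0)\in\mathcal H$. This means $E[r(U_0)|U_b]=r(U_b)$. Because $r(U_0)$ and $r(U_b)$ have the same second moment, it is equivalent to $r(U_0)=r(U_b)$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:half}]
The equalities state that $g\in\G_P$. Given them, the inequalities state that $G(x)-H_g(y)$ lies between $0$ and $F_b(x)-F_0(y)$. By \eqref{eq:r}, $q_g\in\Q_M$ if and only if there is $0\le r\le1$ with
\[
 G(x)=\int_0^{F_b(x)}r,\qquad H_g(y)=\int_0^{F_0(y)}r\qquad\text{for all }x,y .
\]
This representation implies the inequalities.

Conversely, suppose that the inequalities hold. Consider all points $(F_b(x),G(x))$ and $(F_0(y),H_g(y))$, which include $(0,0)$ and $(1,\pi)$. Between any two of them, the vertical increment lies between zero and the horizontal increment. Within each family this is automatic, and across the families it is the hypothesis. By continuity and linear interpolation, the points lie on the graph of a nondecreasing $1$-Lipschitz function on $[0,1]$. Its derivative is the required $r$.
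\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Given $T=1$ and $D(0)=0$, the vector $(W,Y_b,Y(0))$ has distribution $P'$. By monotonicity, the probability of $D(1)=0$ given $X$ in this subpopulation is $p'$. Step 1 of the proof of Theorem \ref{thm:main} therefore applies, with $1-D(1)$ in the role of take-up.

For the converse, draw $(W,T)$ from the data, and draw $D(0)$ from the control group given $W$. If $D(0)=1$, set $D(1)=1$ and draw $(Y_b,Y(0))$ from the control group given $W$ and $D=1$. If $D(0)=0$, generate $(Y_b,Y(0),1-D(1),U_b,U_0)$ by the second, third, and fourth draws of Step 2, using the primed objects. This reproduces the control group and satisfies monotonicity. It also gives $\Pr(D(1)=0|X)=e_0p'=e_1$. The fifth draw then reproduces the treatment group. Steps 3 and 4 use only the description of the identified set, so they are unchanged.
\end{proof}

\section{Additional discussion: separate independence}

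The following result supports Remark \ref{rem:joint}.

\begin{proposition}
Replace the joint independence in Assumption \ref{ass:RA} by the requirement that each of $Y(0)$, $(Y(1),D(1))$, and $(Y_b,D(1))$ is independent of $T$ given $W$. For $\delta=0$ and any balanced data distribution, the identified set for $\Pr(D=1|T=1,W,Y(0))$ is $\Q_M$, which is never empty.
\end{proposition}
\begin{proof}
The distributions $F_b$ and $F_0$ are still identified, and $r=r_b=r_0$ satisfies \eqref{eq:r}. The parameter therefore belongs to $\Q_M$.

Conversely, take $q\in\Q_M$ and $r$ as in \eqref{eq:r}. In the treatment group, set $U_b=U_0=U$, $Y_b=Q_b(U|W)$, and $Y(0)=Q_0(U|W)$, and draw $D(1)$ with mean $r(W,U)$. In the control group, draw $(Y_b,Y(0))$ from the data, obtain ranks by breaking ties at random, and draw $D(1)$ with mean $p(X)$. In both groups, draw $Y(1)$ as in Step 2 of the proof of Theorem \ref{thm:main}. This population reproduces the data, satisfies the three independence statements and rank similarity, and has parameter $q$.
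\end{proof}

In this construction, the dependence between the proxy and the control outcome generally differs across the two groups. A lottery rules out such a difference.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Athey, S. and G. W. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74, 431--497.

Cross, P. J. and C. F. Manski (2002). Regressions, short and long. \emph{Econometrica} 70, 357--368.

Dong, Y. and S. Shen (2018). Testing for rank invariance or similarity in program evaluation. \emph{Review of Economics and Statistics} 100, 78--85.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.

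Fishburn, P. C., J. C. Lagarias, J. A. Reeds, and L. A. Shepp (1991). Sets uniquely determined by projections on axes II. Discrete case. \emph{Discrete Mathematics} 91, 149--159.

Frandsen, B. R. and L. J. Lefgren (2018). Testing rank similarity. \emph{Review of Economics and Statistics} 100, 86--91.

Frangakis, C. E. and D. B. Rubin (2002). Principal stratification in causal inference. \emph{Biometrics} 58, 21--29.

Frank, A. (1981). A weighted matroid intersection algorithm. \emph{Journal of Algorithms} 2, 328--336.

Ghanem, D., S. Hirshleifer, D. K\'edagni, and K. Ortiz-Becerra (2024). Correcting attrition bias using changes-in-changes. arXiv:2203.12740.

Ghanem, D., D. K\'edagni, and I. Mourifi\'e (2023). Evaluating the impact of regulatory policies on social welfare in difference-in-difference settings. arXiv:2306.04494.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.

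Horowitz, J. L. and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.

Hounyo, U. (2026). Identification contacts: Inference on policy effects with discrete outcomes. arXiv:2612.43979.

Huber, M., M. Schelker, and A. Strittmatter (2022). Direct and indirect effects based on changes-in-changes. \emph{Journal of Business \& Economic Statistics} 40, 432--443.

Kellerer, H. G. (1961). Funktionen auf Produktr\"aumen mit vorgegebenen Marginal-Funktionen. \emph{Mathematische Annalen} 144, 323--344.

Korman, J., R. J. McCann, and C. Seis (2015). Dual potentials for capacity constrained optimal transport. \emph{Calculus of Variations and Partial Differential Equations} 54, 573--584.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76, 1071--1102.

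Long, D. M. and M. G. Hudgens (2013). Sharpening bounds on principal effects with covariates. \emph{Biometrics} 69, 812--819.

Lov\'asz, L. (2023). Submodular setfunctions on sigma-algebras. arXiv:2302.04704.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

Masten, M. A. and A. Poirier (2021). Salvaging falsified instrumental variable models. \emph{Econometrica} 89, 1449--1469.

R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference} 139, 3921--3927.

Sawada, M. (2019). Noncompliance in randomized control trials without exclusion restrictions. arXiv:1910.03204. Numbering follows the version of June 2021.

Semenova, V. (2020). Generalized Lee bounds. arXiv:2008.12720.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

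Zhang, J. L. and D. B. Rubin (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{Journal of Educational and Behavioral Statistics} 28, 353--368.

\endgroup
\end{document}
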